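# Merging Labels with Different Open Requests in Bidirectional Pricing for Pickup-and-Delivery Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bidirectional labeling for pickup-and-delivery problems joins a forward and a backward label only if they have the same open requests. When both directions use strong dominance, however, the surviving labels need not match. We ask which mismatched pairs must be merged so that pricing remains safe. Two time-compatible labels can always be joined by cancelling their unmatched pickups and deliveries. For the problem with time windows and triangle inequalities, we characterize the safe merge rules among those that depend only on the number of cancellations on each side. On a complete network, equality of the open sets suffices for side constraints on the pickup sequence that are preserved under deletion. It fails for *ng*-paths, already with three requests, and for limited-memory cuts. A rule is safe for all side constraints on the pickup sequence if and only if it admits all pairs related by inclusion in one fixed direction. After arbitrary arc deletions, all pairs are necessary and sufficient if forward labels may pass deliveries, and backward labels pickups, without serving them. Consequently, strong dominance in both directions can be combined with pickup-based *ng*-paths, limited-memory cuts, and arc elimination. The resulting bound lies between the *ng*-bound and the elementary bound.

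*Key words:* vehicle routing, pickup-and-delivery, bidirectional labeling, *ng*-path relaxation, column generation

## 1. Introduction

In the *pickup-and-delivery problem with time windows* (PDPTW), capacitated vehicles carry each request from its own origin to its own destination. Column-generation algorithms for this problem price routes by labeling, and each label records the requests that are *open*, i.e., on board. Under the *strong dominance* of Dumas *et al.* (1991), a label may eliminate another one that has more open requests. The rule needs a triangle inequality for the reduced costs (Ropke and Cordeau, 2009), and the forward and backward directions need different ones. Gschwind *et al.* (2018) gave each direction its own cost matrix. In this way, they made the bidirectional labeling of Righini and Salani (2006) exact for elementary routes with strong dominance on both sides.

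Modern routing solvers (Pessoa *et al.*, 2020) rely on three further techniques: *ng*-paths (Baldacci *et al.*, 2011), limited-memory cuts (Pecin *et al.*, 2017), and arc elimination (Irnich *et al.*, 2010). Each of them conflicts with strong dominance, because skipping a vertex may now make a path infeasible or more expensive. For *ng*-paths, Cherkesly *et al.* (2016) observed that non-elementary paths can be dominated incorrectly. In one direction this does not invalidate the bound, a principle developed as *selective pricing* by Desaulniers *et al.* (2019). Gschwind *et al.* (2018) left the bidirectional case open, noting that matching labels can no longer be guaranteed.

To our knowledge, the requirement that the labels match has not been questioned. The main contribution of this paper is to drop it and to determine *which pairs of labels must be merged*. Let $O_F$ and $O_B$ be the open requests of a forward and a backward label. We consider merge rules that admit a pair depending on $|O_F\setminus O_B|$ and $|O_B\setminus O_F|$, and side constraints that depend on the sequence of pickups. Table 1 gives the answer under triangle inequalities for costs and times. The terms are defined in Section 2.2.

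| Network and labeling | Side constraints | A rule is safe if and only if it admits |
|---|---|---|
| complete, plain labeling | monotone, e.g., elementarity | all pairs with $O_F=O_B$ |
| complete, plain labeling | arbitrary, or just *ng*-paths | all pairs with $O_F\subseteq O_B$, or all with $O_B\subseteq O_F$ |
| arbitrary, minimal labeling | arbitrary, or just elementarity | all pairs |

Table 1: Safe merge rules (Proposition 9)

In particular, *ng*-paths on a complete network require no change to the memory or to the dominance rules. It suffices to merge under inclusion. Deleting unmatched visits is a proof device of Dumas *et al.* (1991) and Gschwind *et al.* (2018). Here it becomes a step of the algorithm. The first row of Table 1 is a modest extension of the exactness result of Gschwind *et al.*, while the other two rows appear to be new.

Section 2 defines the general merge, proves sufficiency, and derives the consequences for column generation. Section 3 constructs the instances that prove necessity. Section 4 concludes.

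## 2. Branch-Cut-and-Price with a General Merge

Let $R$ be a set of $n$ requests. Request $k$ has a pickup vertex $k^+$, a delivery vertex $k^-$, and a positive demand. There are $K$ vehicles of capacity $Q$, which travel from a depot $o$ to a depot $e$. Each vertex $v$ has a time window $[a_v,b_v]$. The *complete network* contains all arcs $(u,v)$ with $u\ne e$ and $v\ne o$. Routing costs $c_{uv}$ and travel times $t_{uv}\ge0$ satisfy the triangle inequality and vanish on loops. Pricing takes place on a subgraph $G$ of the complete network.

A *route* is an $o$-$e$-walk in $G$ in which every visit to a non-depot vertex is either *active* or *idle*. All visits respect the time windows, but nothing is loaded or unloaded at an idle visit. The active visits of each request alternate, beginning with a pickup and ending with a delivery, and the load never exceeds $Q$.

A route is *plain* if it has no idle visits. It is *elementary* if it is plain and serves no request twice. Its *pickup sequence* $\sigma_r$ lists the requests of its active pickups in order. Removing the idle visits is called *shortcutting*. It yields a plain route in the complete network with the same pickup sequence and no greater cost.

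### 2.1. Master Program

Let $c_r$ be the cost of a plain route $r$ and $a_{kr}$ the number of times it serves $k$. The linear master program is

$$\min\Big\{\sum_r c_r\lambda_r:\ \sum_r a_{kr}\lambda_r\ge1\ \ \forall k,\quad \sum_r\lambda_r\le K,\quad \sum_r\alpha_j(\sigma_r)\lambda_r\le1\ \ \forall j,\quad \lambda\ge0\Big\}.\tag{1}$$

The rows $j$ are subset-row cuts, see Section 2.3. The *restricted master program* (RMP) contains the columns generated so far.

### 2.2. Subproblem

Let $w_k\ge0$ be the dual price of request $k$. Let $d$ be the cost matrix with the dual price of the fleet constraint subtracted on the arcs leaving $o$. It still satisfies the triangle inequality. We write $d(\cdot)$ and $w(\cdot)$ for sums over walks, sets, and sequences.

All side constraints are collected in a *penalty* $g$, which maps sequences of requests to $\mathbb R\cup\{\infty\}$ and is zero on the empty sequence. Let $\hat g(\sigma)$ be the maximum of $g(\tau)$ over all subsequences $\tau$ of $\sigma$, not necessarily contiguous. Define

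$$\bar c(r)=d(r)-w(\sigma_r)+g(\sigma_r),\qquad \hat c(r)=d(r)-w(\sigma_r)+\hat g(\sigma_r).$$

Thus $\bar c(r)$ is the reduced cost of $r$. We call $g$ *monotone* if $\hat g=g$. Elementarity is monotone, also when it is imposed only on a subset of the requests as in Homsi *et al.* (2020). Penalties that forget are in general not monotone. For them, a valid bound will follow from $\hat c\ge0$.

*Forward Labeling.* A forward path $F$ starts at $o$, does not contain $e$, and obeys the conditions on routes except that requests may remain on board. We identify paths with their labels. The attributes of $F$ are its earliest start time $t_F$ at the last vertex, its set $O_F$ of open requests, its pickup sequence $\sigma_F$, and its cost $\varphi(F)=d(F)-w(\sigma_F)$.

**Rule 1.** *(Forward) $F$ dominates a path $F'$ with the same last vertex if $t_F\le t_{F'}$, $O_F\subseteq O_{F'}$, and $\varphi(F)+g(\sigma_F\rho)\le\varphi(F')+g(\sigma_{F'}\rho)$ for all sequences $\rho$.*

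*Backward Labeling.* A backward path $B$ ends at $e$ and is defined symmetrically. Here $t_B$ is the latest start time at its first vertex, and $O_B$ contains the requests whose first active visit is a delivery. Its pickup sequence $\sigma_B$ is read in the direction of travel. Its cost $\beta(B)$ is $d(B)$ minus the prices of its active *deliveries*. Up to a constant at each vertex, $\varphi$ and $\beta$ are the two cost functions of Gschwind *et al.* (2018) on paths without idle visits.

**Rule 2.** *(Backward) $B$ dominates a path $B'$ with the same first vertex if $t_B\ge t_{B'}$, $O_B\subseteq O_{B'}$, and $\beta(B)+g(\rho\sigma_B)\le\beta(B')+g(\rho\sigma_{B'})$ for all sequences $\rho$.*

An implementation may test any sufficient condition for these rules, such as Rule 3 below.

*Label Sets.* Extensions by an active visit are always permitted. For idle visits, we distinguish three variants:

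- *Plain labeling* permits none. This is the usual algorithm, and we use it only on the complete network.
- *Minimal labeling* permits idle visits at deliveries in the forward direction and at pickups in the backward direction.
- *Full labeling* permits idle visits at all pickups and deliveries.

Fix a half-way point $h$ with $a_o\le h<b_e$. Labeling returns a set $\mathcal F$ of forward paths with $t_F\le h$ and a set $\mathcal B$ of backward paths with $t_B>h$. A forward (backward) path is *dead* if no route of finite penalty begins (ends) with it. We need only the following property.

**(C)** The sets contain $(o)$ and $(e)$, respectively. If a permitted, feasible one-step extension of a member respects the limit $h$ and is not dead, then some member dominates it.

Dominance is reflexive and transitive. Hence (C) holds for every terminating labeling algorithm that discards only dead or dominated labels.

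*Bidirectional Labeling.* Let $F$ end at $u$ and let $B$ start at $v$. The pair is *mergeable* if $(u,v)$ is an arc of $G$ and $t_F+t_{uv}\le t_B$. Its *merge* $F\oplus B$ is the concatenation with two changes. For each $k\in O_F\setminus O_B$, the last active pickup of $k$ in $F$ becomes idle. For each $k\in O_B\setminus O_F$, the first active delivery of $k$ in $B$ becomes idle.

The *type* of the pair is $(|O_F\setminus O_B|,\,|O_B\setminus O_F|)$, and its *value* is

$$\operatorname{val}(F,B)=\varphi(F)+d_{uv}+\beta(B)+w(O_F\cup O_B)+g(\sigma_F\sigma_B).$$

The following proposition extends the cost correction of Gschwind *et al.* (2018, Proposition 1) to unequal open sets.

**Proposition 1.** *For every mergeable pair, $r=F\oplus B$ is a route with*
$$d(r)-w(\sigma_r)=\varphi(F)+d_{uv}+\beta(B)+w(O_F\cup O_B).$$
*If $O_F\subseteq O_B$, then $\sigma_r=\sigma_F\sigma_B$ and $\bar c(r)=\operatorname{val}(F,B)$.*

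*Proof.* The concatenation respects the time windows. After the two changes, the active visits of each request alternate, and no load has increased. In $\varphi(F)+\beta(B)$, the open service of a request in $O_F\cap O_B$ is credited twice, but it is performed once. That of a request in exactly one of the two sets is credited once, but it is cancelled. In both cases its price must be added back once. If $O_F\subseteq O_B$, no pickup is cancelled. □

A *merge rule* is a set $\Gamma$ of types. The algorithm examines all mergeable pairs in $\mathcal F\times\mathcal B$ whose type is in $\Gamma$. No further half-way test is applied. The rule is *safe* if, for every plain route $r$ with $\hat c(r)<\infty$, some examined pair has value at most $\hat c(r)$.

We first determine what the label sets retain of a given route.

**Proposition 2.** *Let a route $r=(F,B)$ be split at an arc $(u,v)$ with $t_F\le h<t_B$. Let the labeling be minimal or full.*

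*(a) Suppose that $g(\sigma_r)<\infty$ and the idle visits of $F$ are permitted forward. Then some $F^*\in\mathcal F$ ends at $u$ and satisfies $t_{F^*}\le t_F$, $O_{F^*}\subseteq O_F$, and*
$$\varphi(F^*)+g(\sigma_{F^*}\rho)\le\varphi(F)+g(\sigma_F\rho)\quad\text{for all }\rho.\tag{2}$$

*(b) Suppose that $\hat g(\sigma_r)<\infty$ and the idle visits of $B$ are permitted backward. Then some $B^*\in\mathcal B$ starts at $v$ and satisfies $t_{B^*}\ge t_B$, $O_{B^*}\subseteq O_B$, and, for some subsequence $\tau$ of $\sigma_B$,*
$$\beta(B^*)+g(\rho\sigma_{B^*})\le\beta(B)+g(\rho\tau)\quad\text{for all }\rho.\tag{3}$$

*Proof.* We say that $F^*$ *represents* $F$ and that $B^*$ represents $B$.

(a) We use induction on the prefixes of $F$, starting with $(o)$. Given a representative of one prefix, extend it by the next visit of $F$ as follows.

- An idle visit is copied.
- An active pickup of $k$ is copied. This is possible because the open requests of the representative form a subset of those of the prefix. Inequality (2) follows from the induction hypothesis for the sequence $k\rho$.
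- An active delivery of $k$ is copied if $k$ is open in the representative, and is made idle otherwise. It carries no forward price in either case.

In all cases, the extension $F'$ satisfies the three conditions for the longer prefix. Merge $F'$ with the remainder of $r$. No pickup is cancelled, so the resulting route begins with $F'$, and its penalty is finite by (2). Hence $F'$ is not dead. By (C), a member of $\mathcal F$ dominates $F'$, and this member is the next representative.

(b) We use induction on the suffixes of $B$, starting with $(e)$ and an empty $\tau$. Idle visits and active deliveries are copied. Consider an active pickup of $k$. If $k$ is open in the representative, copy the visit, replace $\tau$ by $k\tau$, and apply the hypothesis to $\rho k$. Otherwise, make the visit idle and keep $\tau$. Pickups carry no backward price, so the extension $B'$ satisfies the three conditions.

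Merging the remainder of $r$ with $B'$ gives a route that ends with $B'$. Its pickup sequence is $\rho\sigma_{B'}$, where $\rho\tau$ is a subsequence of $\sigma_r$. By (3), its penalty is finite. Hence $B'$ is not dead, and (C) provides the next representative. □

The two representatives may lose different requests. The key to the main result is to choose them *one after the other*, so that the second is chosen for a route from which the losses of the first have already been removed.

**Proposition 3.** *Let each direction use minimal or full labeling, on any network $G$ and with any penalty $g$.*

*(a) Merging all pairs is safe.*

*(b) If the forward labeling is full, merging the pairs with $O_F\subseteq O_B$ is safe. If the backward labeling is full, merging the pairs with $O_B\subseteq O_F$ is safe.*

*(c) If both are full and $g$ is monotone, merging the pairs with $O_F=O_B$ is safe.*

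*For plain labeling on the complete network, both inclusion rules are safe for every $g$, and equality is safe for monotone $g$.*

*Proof.* Let $r$ be a plain route with $\hat c(r)<\infty$. Split it after the last visit other than $e$ whose earliest start is at most $h$. This gives $r=(F,B)$ with $t_F\le h<t_B$ and a common open set $O$.

For $S\subseteq O$, let $(F^S,B^S)$ be the route obtained by making idle, for each $k\in O\setminus S$, the pickup and the delivery of $k$ that enclose the split. Its open set at the split is $S$, and

$$\varphi(F^S)=\varphi(F)+w(O\setminus S),\qquad\beta(B^S)=\beta(B)+w(O\setminus S).$$

Suppose that $F^*$ represents $F^S$ and $B^*$ represents $B^T$, where $S,T\subseteq O$. The pair is mergeable. Apply (2) with $\rho=\sigma_{B^*}$ and then (3) with $\rho=\sigma_{F^S}$. Since $\sigma_{F^S}\tau$ is a subsequence of $\sigma_r$, Proposition 1 gives

$$\operatorname{val}(F^*,B^*)\le\hat c(r)+w(O\setminus S)+w(O\setminus T)-w\big(O\setminus(O_{F^*}\cup O_{B^*})\big).\tag{4}$$

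(a) Take $S=T=O$ and use $w\ge0$.

(b) First take $T=O$ and choose $B^*$. Then take $S=O_{B^*}$ and choose $F^*$, which is possible because the forward labeling is full. Now $O_{F^*}\subseteq O_{B^*}=S$, so the price terms in (4) cancel. For the other inclusion, first take $S=O$ and then $T=O_{F^*}$.

(c) Consider all routes, with or without idle visits, that have reduced cost at most $\bar c(r)$ and are split with $t_F\le h<t_B$. Choose one whose open set $O$ at the split is as small as possible. Both directions are full and $\hat c=\bar c$, so the argument for (b) applies to this route. It gives a pair of value at most $\bar c(r)$ with $O_{F^*}\subseteq O_{B^*}\subseteq O$. By Proposition 1, $F^*\oplus B^*$ is again one of the routes considered, and its open set is $O_{F^*}$. Minimality forces $O_{F^*}=O_{B^*}=O$.

Finally, let $\mathcal F$ and $\mathcal B$ result from plain labeling on the complete network. Let $\overline{\mathcal F}$ consist of all forward paths $FI$ within the limit $h$, where $F\in\mathcal F$ and $I$ is a possibly empty string of idle visits. This set satisfies (C) for full labeling. Indeed, an idle extension is itself a member. An active extension $FIv$ is dominated by $Fv$ because of the triangle inequalities. If $FIv$ is not dead, neither is $Fv$, so a member of $\mathcal F$ dominates both. Define $\overline{\mathcal B}$ symmetrically.

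Parts (b) and (c) now provide a pair $(FI,JB)$. By the triangle inequalities, $(F,B)$ is mergeable and has no greater value. It also has the same type. □

### 2.3. Route Relaxations and Cutting Planes

*ng-Paths.* Let each request $k$ have a neighborhood $N_k\subseteq R$ with $k\in N_k$. A sequence is *ng-feasible* if any two occurrences of a request $i$ are separated by some $k$ with $i\notin N_k$. An *ng-route* is a plain route with an *ng*-feasible pickup sequence. Taking $N_k=R$ for all $k$ gives elementarity.

In both directions, a label stores a memory $M$, initially empty. An active pickup of $k$ requires $k\notin M$ and replaces $M$ by $(M\cap N_k)\cup\{k\}$. For two such labels, $\sigma_F\sigma_B$ is *ng*-feasible exactly if $M_F\cap M_B=\varnothing$ (Baldacci *et al.*, 2011).

*Subset-Row Cuts.* A cut $j$ is given by a set $U_j$ of three requests (Jepsen *et al.*, 2008). Its full coefficient $\bar\alpha_j(\sigma)$ is half the number of entries of $\sigma$ in $U_j$, rounded down. The limited-memory version uses a memory set containing $U_j$ (Pecin *et al.*, 2017). Its coefficient $\alpha_j(\sigma)$ is the sum of $\bar\alpha_j$ over the maximal runs of consecutive entries in that set. Thus $\alpha_j\le\bar\alpha_j$.

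Let $-\gamma_j\le0$ be the dual price of cut $j$. We use the penalty

$$g(\sigma)=\sum_j\gamma_j\alpha_j(\sigma)\ \text{ if $\sigma$ is \emph{ng}-feasible},\qquad g(\sigma)=\infty\ \text{ otherwise}.\tag{5}$$

For paths of finite penalty, the customary dominance test reads as follows.

**Rule 3.** *$F$ dominates a path $F'$ with the same last vertex if $t_F\le t_{F'}$, $O_F\subseteq O_{F'}$, $M_F\subseteq M_{F'}$, and*
$$\varphi(F)+g(\sigma_F)+\sum_{j\in J}\gamma_j\le\varphi(F')+g(\sigma_{F'}).$$
*Here $J$ contains the cuts whose current run has an odd number of entries from $U_j$ in $F$ and an even number in $F'$. The backward test is symmetric.*

This implies Rules 1 and 2. The smaller memory admits every continuation that the larger one admits. Moreover, the future increase of $\alpha_j$ is larger by at most one for $j\in J$, and is not larger otherwise.

Let $z^{ng}$ be the value of (1) over all *ng*-routes of the complete network. Let $z^{el}$ be its value over the elementary routes of $G$, with full coefficients $\bar\alpha_j$.

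**Proposition 4.** *Let the RMP consist of ng-routes and have optimal value $z$. Price with its optimal duals, the penalty (5), and the merge rule $O_F\subseteq O_B$. Use plain labeling if $G$ is complete, and full forward and minimal backward labeling otherwise. Then every examined pair of negative value yields, after shortcutting, an ng-route of negative reduced cost. If there is no such pair, then $z^{ng}\le z\le z^{el}$.*

*Proof.* Only deliveries are cancelled, so the first claim follows from Proposition 1. Since the RMP consists of *ng*-routes, $z^{ng}\le z$.

Let $r$ be an elementary route of $G$. Every subsequence $\tau$ of $\sigma_r$ is *ng*-feasible and satisfies $\alpha_j(\tau)\le\bar\alpha_j(\sigma_r)$. Hence the reduced cost of $r$ with full coefficients is at least $\hat c(r)$. If no examined pair has negative value, Proposition 3 gives $\hat c(r)\ge0$. The duals are therefore feasible for the elementary program, and weak duality gives $z\le z^{el}$. □

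*Robust Cuts.* Inequalities on arc flows may destroy the triangle inequality for $d$. The transformation of Ropke and Cordeau (2009) restores it. Let $\theta_v\ge0$ bound the violations with intermediate vertex $v$. Add $\theta_v/2$ to every non-loop arc at $v$, and add $\theta_{k^+}+\theta_{k^-}$ to $w_k$. Plain routes keep their reduced costs, so the results above remain valid.

### 2.4. Arc Elimination

Given feasible duals, an arc can be eliminated if every elementary route through it has a reduced cost exceeding the gap between an upper bound and the dual objective value (Irnich *et al.*, 2010). Proposition 4 allows column generation to continue on the remaining network. Shortcut columns may use eliminated arcs, which does not affect the validity of the bound. The labels that survive strong dominance also provide the bounds needed for the elimination.

**Proposition 5.** *Run minimal labeling in both directions without a half-way limit. The least value of a mergeable pair across an arc $(u,v)$, taken over all types, is at most $\hat c(r)$ for every plain route $r$ through $(u,v)$.*

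*Proof.* Assume $\hat c(r)<\infty$. Without a limit, Proposition 2 applies to every split. Split $r$ at $(u,v)$ and use (4) with $S=T=O$. □

## 3. Worst-Case Results

We now show that the merge rules of Proposition 3 cannot be reduced. Throughout, the label sets satisfy (C), contain only paths of finite penalty, and contain no label that another member dominates by Rule 3. The fleet constraint has dual price zero.

*ng-Paths.* The following instances admit only two useful types of pairs.

**Proposition 6.** *Let $p,q\ge1$. Let $R$ consist of a request $i$, sets $Y=\{y_1,\dots,y_p\}$ and $X=\{x_1,\dots,x_q\}$, and, if $p\ge2$, one more request $m$. Take any neighborhoods with $i\notin N_y$ for all $y\in Y$. There is an instance on the complete network, without cuts, with prices and a half-way point such that:*

*(a) The prices are optimal duals of an RMP of elementary routes whose value exceeds the integer optimum, and some elementary route has reduced cost $-1$.*

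*(b) Under plain labeling, every mergeable pair whose shortcut merge $r$ has $d(r)-w(\sigma_r)<0$ is of type $(p,0)$ or $(0,q)$.*

*Proof.* Put $h=3p+1$, $H=h+2+p+q$, $W=2q+1$, and $D=2(p+q)-1$. Call the pickups of $X\cup\{m\}$ *early* and the deliveries of $X\cup Y$ *remote*. For $p=1$, ignore all references to $m$. The time windows are as follows.

| early | $y_j^+$ | $m^-$ | $i^+$ | $i^-$ | remote | depots |
|---|---|---|---|---|---|---|
| $[2,2]$ | $[3j,3j]$ | $[3p-1,3p-1]$ | $[1,h]$ | $[2,h+1]$ | $[h+2,H]$ | $[0,H]$ |

The remaining data are these:

- Travel takes time 0 between early vertices, 2 from $i^+$ to an early vertex, and 1 on all other non-loop arcs.
- An arc from a non-remote to a remote vertex costs $D$. An arc from a delivery of $Y$ to a delivery of $X$ costs 1. Other arcs cost 0. A fixed cost $pW$ is added on all arcs leaving $o$.
- Requests $i$ and $m$ have demand $n$, all others have demand 1, and $Q=2n-1$. Capacity thus only prevents $i$ and $m$ from being on board together.
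- The prices are $w_i=W$, $w_m=(p-1)W$, and 2 for all other requests.

The times satisfy the triangle inequality, because the early vertices form one location and all times between different locations are 1 or 2. So do the costs. A two-arc path from a non-remote to a remote vertex pays $D$, and one from a delivery of $Y$ to a delivery of $X$ pays at least 1.

(a) Let $r^*$ visit the early vertices, then $y_1^+,\dots,y_{p-1}^+,m^-,y_p^+,i^+,i^-$, then the deliveries of $X$, and finally those of $Y$. It serves every request once and costs $pW+D$. Delivering $Y$ before $X$ gives a route of cost $pW+D+1=w(R)$. The prices are optimal duals of the RMP consisting of this second route, and $\bar c(r^*)=-1$.

(b) Backward labels visit only $i^-$, remote vertices, and $e$. Forward labels visit no remote vertex. For a forward label $F$, let $s(F)$ be its number of visits to $i^+$, increased by $p-1$ if it visits $m^+$. We claim:

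1. $s(F)\le p+1$, with equality only if $\sigma_F=(i,y_1,i,\dots,y_p,i)$.
2. If $F$ picks up all of $X\cup Y$, then $s(F)\le p$, with equality only if $\sigma_F$ ends with $(y_p,i)$.

No visit to $i^+$ can precede an early visit. By *ng*-feasibility, two visits to $i^+$ are therefore separated by a pickup of $Y$. Moreover, if $F$ visits both an early vertex and $y_1^+$, then no visit to $i^+$ precedes $y_1^+$. This proves both claims if $F$ avoids $m^+$. If $F$ visits $m^+$, then $i$ can be picked up only after $m^-$, hence not before time $3p$ and at most once. Such a pickup follows $y_p^+$ if both occur. The claims follow. In both equality cases, $F$ ends at $i^+$ at time $h$.

Next, consider the path

$$F^\circ=(o,i^+,i^-,y_1^+,i^+,i^-,\dots,y_p^+,i^+).$$

It begins an *ng*-route and has $\varphi(F^\circ)=-W-2p$. Apply Proposition 2(a) to the set $\overline{\mathcal F}$ from the proof of Proposition 3, and remove trailing idle visits, whose arc costs are non-negative. This gives $F^*\in\mathcal F$ with $O_{F^*}\subseteq Y\cup\{i\}$ and $\varphi(F^*)\le-W-2p$. Since $F^*$ picks up nothing from $X$, we have $\varphi(F^*)\ge(p-s(F^*))W-2p$. Thus $s(F^*)=p+1$. By Claim 1, $F^*$ has the pickup sequence of $F^\circ$ and ends at $i^+$ at time $h$.

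Now let $r$ be the shortcut merge of a pair $(F,B)$. Let $Z\subseteq X\cup Y$ be the requests of $X\cup Y$ that it serves. Let $s'W$ be the price it collects for $i$ and $m$, so that $s'\le s(F)$ is an integer. Then

$$d(r)-w(\sigma_r)\ge(p-s')W+\delta,$$

where $\delta=0$ if $Z=\varnothing$ and $\delta=D-2|Z|$ otherwise. We have $\delta=-1$ if $Z=X\cup Y$, and $\delta\ge0$ in all other cases. A negative left-hand side therefore leaves two possibilities.

*Case 1: $s'=p$ and $Z=X\cup Y$.* By Claim 2, $F$ ends at $i^+$ at time $h$, with $O_F=X\cup Y\cup\{i\}$ and $\varphi(F)=-2(p+q)=\varphi(F^*)+1$. Both memories contain $i$. If $y_j\in M_{F^*}$, then $y_j$ lies in $N_i$ and in every $N_{y_l}$ with $l>j$. Only these requests are picked up after $y_j$ in $F$, so $y_j\in M_F$. Hence $F^*$ dominates $F$ by Rule 3, a contradiction.

*Case 2: $s'=p+1$.* Then $O_F=Y\cup\{i\}$ and $i\in O_B$, so $B$ starts at $i^-$. By (C), $\mathcal B$ contains $(i^-,e)$, which has cost $-W$ and time $h+1$. A label at $i^-$ with $l$ remote vertices, where $0<l<p+q$, costs at least $D-2l-W>-W$ and is dominated. Hence $O_B=\{i\}$ or $O_B=X\cup Y\cup\{i\}$. The type is $(p,0)$ or $(0,q)$. □

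For $p=q=1$, the instance has three requests $i,x,y$ with prices $3,2,2$, and the failure is easy to follow. The first half $(o,x^+,y^+,i^+)$ of the optimal route is dominated by $(o,i^+,i^-,y^+,i^+)$. The matching second half $(i^-,y^-,e)$ is dominated by $(i^-,e)$. Removing $y^+$ in response gives $(o,i^+,i^-,i^+)$, which is not *ng*-feasible. With the equality merge, column generation stops at the value 7, although the integer optimum is 6. The inclusion merge joins the surviving first half to $(i^-,x^-,y^-,e)$, cancels $x^-$, and obtains an *ng*-route of reduced cost $-2$.

*Limited-Memory Cuts.* The failure does not depend on repeated requests.

**Proposition 7.** *For plain labeling on the complete network, equality is not safe even with elementary routes and a single limited-memory cut.*

*Proof.* Take requests $i,x,y,k_1,k_2,k_3$ with complete neighborhoods and non-binding capacity. The cut has base set and memory set $\{k_1,k_2,k_3\}$, and $\gamma=3$. Let $h=8$, and use the following windows.

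| $x^+$ | $y^+$ | $k_1^\pm$ | $k_2^+$ | $k_2^-$ | $i^+,k_3^+$ | $i^-,k_3^-$ | $x^-,y^-$ | depots |
|---|---|---|---|---|---|---|---|---|
| $[2,2]$ | $[3,3]$ | $[1,5]$ | $[6,6]$ | $[7,7]$ | $[8,8]$ | $[9,9]$ | $[10,11]$ | $[0,12]$ |

Travel takes time 2 from $k_1^+$ to $x^+$ and time 1 on all other non-loop arcs. Entering the set $\{x^-,y^-\}$ costs 3, the fixed cost is 9, and there are no other costs. The prices are 4 for $i,k_1,k_2$, they are 2 for $x,y$, and 0 for $k_3$. A route with pickup sequence $(x,y,k_1,k_2,i)$ has $\hat c=12-16+3=-1$.

Suppose that an equality pair has negative value. The requests $x$ and $y$ contribute $-1$ if both are served, and at least 0 otherwise. The route must therefore serve $k_1$, $k_2$, and $i$, so it is split at $(i^+,i^-)$. It must also either serve both $x$ and $y$ or avoid the penalty. By the time windows, its pickup sequence is $(x,y,k_1,k_2,i)$ or $(k_1,y,k_2,i)$.

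The second sequence needs the backward label $(i^-,y^-,e)$ of cost $-3$. This label is dominated by $(i^-,e)$ of cost $-4$.

The first sequence needs a forward label with $\varphi+g=-4$. The path $(o,k_1^+,k_1^-,y^+,k_2^+,k_2^-,i^+)$ has $\varphi+g=-5$. As in the preceding proof, some $F^*\in\mathcal F$ has $O_{F^*}\subseteq\{y,i\}$ and $\varphi+g\le-5$. It must pick up exactly $k_1,y,k_2,i$, and so it ends at $i^+$ at time 8. In both labels, the pickup of $i$ has ended the run of the cut. Hence $F^*$ dominates the required label by Rule 3. □

*Deleted Arcs.* With minimal labeling on incomplete networks, no type can be omitted.

**Proposition 8.** *For all $p,q\ge0$, there is a pricing problem with elementarity and without cuts in which an elementary route has reduced cost $-1$, while minimal labeling leaves exactly one mergeable pair, of type $(p,q)$.*

*Proof.* Take requests $i$, $X=\{x_1,\dots,x_q\}$, and $Y=\{y_1,\dots,y_p\}$ with non-binding capacity. Let $G$ consist of the path

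$$r^*=(o,x_1^+,\dots,x_q^+,y_1^+,\dots,y_p^+,i^+,i^-,x_1^-,\dots,x_q^-,y_1^-,\dots,y_p^-,e)$$

and two further arcs. One skips all pickups of $X$, and the other skips all deliveries of $Y$. An arc is omitted if there is nothing to skip.

Travel times are 1, the $j$-th vertex of $r^*$ has window $[j,j]$, and $h$ is the time of $i^+$. Entering a pickup of $X$ or a delivery of $Y$ costs 2, and other arcs cost 0. Let $w_i=p+q+1$ and let all other prices be 1. Then $\bar c(r^*)=-1$.

No permitted idle visit lies within the half-way limits, and only the arc $(i^+,i^-)$ crosses $h$. The forward path to $i^+$ that skips $X$ is not dead, since it can be completed with idle deliveries. If $q>0$, it is cheaper by $q$ than the only other path to $i^+$ and dominates it. Symmetrically, the only label kept at $i^-$ is the one that skips $Y$. Thus $O_F=Y\cup\{i\}$ and $O_B=X\cup\{i\}$. □

*Classification.* We call a rule safe for a class of pricing problems if it is safe for all its instances, prices, half-way points, and label sets satisfying (C).

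**Proposition 9.** *The safe merge rules are those given in Table 1. Moreover, for fixed neighborhoods on $n\ge3$ requests, no cuts, and plain labeling on complete networks, equality is safe if and only if $N_k=R$ for all $k$.*

*Proof.* Sufficiency is Proposition 3. Necessity in the third row is Proposition 8.

On complete networks, every safe rule $\Gamma$ contains $(0,0)$. To see this, take zero costs and a single request of price 1 that must be picked up before $h$ and delivered after $h$. This settles the first row.

For the second row, a pair of negative value in Proposition 6 has a shortcut merge with $d(r)-w(\sigma_r)<0$. Hence a rule that is safe for *ng*-paths contains $(p,0)$ or $(0,q)$ for all $p,q\ge1$. If it misses some $(p,0)$, it contains every $(0,q)$ and so admits all pairs with $O_F\subseteq O_B$. Otherwise, it admits all pairs with $O_B\subseteq O_F$.

Finally, complete neighborhoods give a monotone penalty. If instead $i\notin N_y$ for some $i$ and $y$, apply Proposition 6 with $p=1$ and $q=n-2$. □

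## 4. Conclusions

We determined which pairs of labels must be merged when pickup-and-delivery pricing uses strong dominance in both directions, for merge rules based on the numbers of unmatched requests. On a complete network, equality of the open sets is safe for monotone penalties but not for *ng*-paths or limited-memory cuts. The rule $O_F\subseteq O_B$ repairs this for every penalty on the pickup sequence. It leaves that sequence intact, and none of its types can be dropped in general. With idle visits, it also remains safe after arc elimination.

The results concern correctness, and we report no computational experiments. Inclusion has a cost, since the partners of a backward label $B$ may have any of $2^{|O_B|}$ open sets. Idle visits may also create additional labels on sparse networks. Whether these costs are outweighed by the savings from the three techniques on benchmark instances remains to be tested.
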